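# The Superset Query Complexity of One-Variable Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning of non-erasing one-variable pattern languages over at least two letters, by superset queries that are themselves one-variable patterns. Erlebach, Rossmanith, Stadtherr, Steger and Zeugmann learn a pattern $\pi$ with $O(|\pi|+m\log m)$ queries and two counterexamples, where $m$ is the length of the shortest counterexample. We show that the worst-case number of queries is $\Theta(\log m)$. The lower bound allows any number of counterexamples, and the matching polynomial-time learner uses seven.

If the target is known to have length at most $n$ and counterexamples may be arbitrarily long, then the query complexity equals the number of primes up to $n$, plus $O(\log n)$. It drops to $\Theta(\log n)$ if queries may contain arbitrarily many variables. The upper bounds rest on a theorem that limits the number of irreducible patterns common to seven strings.

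## 1. Introduction

Suppose that someone has chosen a pattern with a single variable $x$. You may name a pattern and ask whether it generates every string that the hidden one generates. You have been shown the strings $0^{30}$ and $1^{30}$, and you suspect that the hidden pattern is $x$. It could also be $xx$, $xxx$ or $xxxxx$, and no single question rules out two of these rivals. So the primes dividing 30 cost one question each. We show that this is the only obstacle to learning a pattern with logarithmically many questions in its length.

Pattern languages are due to Angluin [1], who also showed that they are learnable with polynomially many superset queries [2]. Her queries need many variables even if the target has only one. Erlebach *et al.* [4, 5] asked what can be done with one-variable queries. They proved that exponentially many are needed if the learner sees at most one counterexample. With two counterexamples, their Algorithm Q asks $O(|\pi|+m\log m)$ queries, by testing a list of consistent patterns one after the other.

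Their average-case result for learning from text was improved by Reischuk and Zeugmann [14]. Other work on queries concerns membership queries [11] and erasing patterns [8, 12]. We know of no improvement of their query bound, and of no lower bound for learners with two or more counterexamples.

We determine how far that bound can be improved. Let $Q(n,m)$ be the optimal worst-case number of queries for targets of length at most $n$ and counterexamples of length at most $m$. Let $\nu(n,m)$ be the largest $j$ such that the first $j$ primes are at most $n$ and their product is at most $m$. We prove that, for $2\le n\le m\le\infty$,

$$\max\{\nu(n,m),\ \log_2 n\}\ \le\ Q(n,m)\ \le\ \nu(n,m)+O(\log n).$$

In particular, $Q(n,\infty)\sim n/\ln n$. A learner that is given no length bound needs $\Theta(\log m)$ queries in the worst case. Our optimal learner takes seven counterexamples. With four we obtain $O(\log^2m)$ queries. With two we obtain a bound that is subpolynomial in the length of the longer counterexample.

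The learner peels off one factor of the target at a time, where patterns are composed by substitution, much as polynomials are in Ritt's theory [15]. The difficulty is to bound the number of irreducible factors that must be tried. Related counting problems concern the solutions of one-variable word equations [13] and the pairs of words that generate a given word [3]. We do not use those results.

The rest of this section fixes notation. Section 2 contains the lower bounds, Section 3 the counting theorem, and Section 4 the learners. Section 5 lists open problems.

### 1.1. *Patterns and Strings*

Let $\mathcal A\supseteq\{0,1\}$ be a finite alphabet, and let $Pat_1$ be the set of non-empty strings over $\mathcal A\cup\{x\}$. The *degree* $\deg\pi$ is the number of occurrences of $x$ in $\pi$. We write $\pi[\varrho]$ for the result of replacing every $x$ by $\varrho$, and we set $L(\pi)=\{\pi[\alpha]\mid\alpha\in\mathcal A^+\}$. If $\deg\pi\ge1$, then $\varrho\mapsto\pi[\varrho]$ is injective.

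**Lemma 1** (Angluin [1]). *For $\pi,\tau\in Pat_1$ the following are equivalent:* (i) $L(\pi)\subseteq L(\tau)$; (ii) $\pi[0],\pi[1]\in L(\tau)$; (iii) *$\pi=\tau[\varrho]$ for some $\varrho\in Pat_1$.*

*Proof.* Only (ii)⇒(iii) needs an argument, and only for $\deg\tau\ge1$. Write $\pi[0]=\tau[\alpha]$ and $\pi[1]=\tau[\beta]$. Then $|\alpha|=|\beta|$, and $\varrho$ is obtained from $\alpha$ by putting $x$ wherever $\alpha$ and $\beta$ differ. ∎

Let $B^\infty=BBB\cdots$, and let $\operatorname{lcp}$ denote the length of the longest common prefix. A string is *primitive* if it is not a proper power. We use three standard facts [6, 9, 10].

- **(W1)** If $A\ne B$ are primitive, then $\operatorname{lcp}(A^\infty,B^\infty)<|A|+|B|$.
- **(W2)** A primitive string $B$ occurs in $B^\infty$ only at offsets divisible by $|B|$.
- **(W3)** Two strings with different first letters freely generate a subgroup of the free group over $\mathcal A$.

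Inside $O(\cdot)$, logarithms are taken to be at least 1.

### 1.2. *Learning with Superset Queries*

A *query* is a pattern $\tau\in Pat_1$. For the target $\pi$, the oracle answers *yes* if $L(\pi)\subseteq L(\tau)$, and *no* otherwise. After a *no*, the learner may request a *counterexample* from $L(\pi)\setminus L(\tau)$. The learner *identifies* $\pi$ if it halts with output $\pi$ against every truthful oracle. This is the model of [4, Section 5]. Every counterexample has length at least $|\pi|$, and by Lemma 1 there is always one of length $|\pi|$.

## 2. Lower Bounds

Both bounds in this section hold for learners that request every counterexample.

**Theorem 1.** *Let $\deg\pi\ge1$, and let $P$ be the product of the first $j\ge 1$ primes. Consider a learner that identifies $\pi$ and all $\pi[x^p]$, where $p$ is a prime dividing $P$. Some oracle for $\pi$, with counterexamples of length at most $P|\pi|$, forces it to ask at least $j$ queries.*

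*Proof.* Let $\tau$ be a query with answer *no*. We claim that $L(\pi[x^{P/p}])\not\subseteq L(\tau)$ for some prime $p\mid P$. Otherwise $\pi[x^{P/p}]=\tau[\varrho_p]$ for all these $p$. Then $\deg\tau$ divides all the numbers $(P/p)\deg\pi$, and hence divides $\deg\pi$. So $\deg\varrho_p$ is a multiple of $P/p$, and no block $x^{P/p}$ is cut by the boundary of a copy of $\varrho_p$. Contracting the blocks gives $\pi=\tau[\varrho]$, a contradiction.

The oracle picks such a $p$. By Lemma 1, one of $\pi[0^{P/p}]$ and $\pi[1^{P/p}]$ lies outside $L(\tau)$, and the oracle returns it. This reply is also truthful for every target $\pi[x^q]$ with $q\mid P$ prime and $q\ne p$. A *yes* is truthful for all $\pi[x^q]$. Hence, after fewer than $j$ queries, the replies fit both $\pi$ and some $\pi[x^q]$. ∎

Taking $\pi=x$ gives $Q(n,m)\ge\nu(n,m)$. Moreover, $\nu(\infty,m)\sim\ln m/\ln\ln m$ (cf. [7]). So a learner for all of $Pat_1$ can be forced to ask $(1-o(1))\ln m/\ln\ln m$ queries on *each* fixed non-constant target. No bound in terms of $|\pi|$ alone is possible.

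**Theorem 2.** *A learner that identifies all patterns $0^ix$ with $0\le i<n$ asks at least $\log_2n$ queries in the worst case, even if all counterexamples have length at most $n$. Without this length restriction, the bound holds when arbitrary languages are allowed as queries.*

*Proof.* The languages $L(0^ix)$ form a descending chain. Given a query, consider the smallest of them that it does not contain, if there is one. Fix a string of that language outside the query language. For one-variable queries, Lemma 1 provides one of length at most $n$. This string is a counterexample for every target in the chain for which the answer is *no*. So each query has at most two possible replies, and $n$ targets must be told apart. ∎

**Example 1.** A better analysis of Algorithm Q cannot come close to these bounds. Let the target be $x$, with counterexamples $0^m$ and $(10^m)^m$. The list $Cons(S)$ of [4] contains $(x0^i)^k$ whenever $k\mid m$ and $0\le i<m/k$. Algorithm Q tests all these patterns. Their number is the sum of the divisors of $m$, which is $\Omega(m\log\log m)$ for infinitely many $m$ (cf. [7]).

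## 3. Counting Irreducible Patterns

A *frame* is a pattern $xc_1xc_2\cdots c_{k-1}x$ with $k\ge1$ and $c_i\in\mathcal A^*$. The strings $c_i$ are its *gaps*. A frame $\tau$ is a *left factor* of a frame $\varphi$ if $\varphi=\tau[\varrho]$ for some $\varrho$, which is then a frame too. A frame of degree at least 2 is *irreducible* if its only left factors are $x$ and itself.

A frame $(xu)^{k-1}x$ is a *$u$-power*. It is a *long power* if $k\ge3$. An irreducible frame is *sporadic* if it is not a long power.

A *sample* is a finite set $S\subseteq\mathcal A^+$. It is *split* if its strings do not all begin with the same letter and do not all end with the same letter. A *candidate* is a frame $\tau$ of degree at least 2 with $S\subseteq L(\tau)$. Its *value* on $s\in S$ is the string $\alpha_s=\alpha_s(\tau)$ with $\tau[\alpha_s]=s$. It is both a prefix and a suffix of $s$.

**Theorem 3.** *Let $S$ be a split sample with a shortest string $s_1$, and let $d\ge1$. The number of sporadic candidates with $|\alpha_{s_1}|\ge2^{-d}|s_1|$ is $O(d)$ if $|S|\ge7$, and $O(d^2)$ if $|S|\ge4$. The implied constants are absolute.*

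The first bound cannot be lowered below $d/\log d$, however large the sample is.

**Example 2.** Let $K$ be the product of the first $j\ge2$ primes. Put $e_i=i$ if $1<i<K$ and $i^2\equiv i\pmod K$, and $e_i=0$ otherwise. For $N\ge0$ let

$$t_N=1^{N+e_1}\,0\,1^{N+e_2}\,0\cdots0\,1^{N+e_K}.$$

Let $h\mid K$ be prime. Then $e_i>0$ implies $i\equiv0$ or $1\pmod h$. Hence $t_N=\tau_h[(1^N0)^{h-1}1^N]$, where $\tau_h$ has degree $K/h$ and its $i$-th gap is $1^{e_{ih}}01^{e_{ih+1}}$.

For each prime $q\mid K/h$, the Chinese remainder theorem gives an $i$ with $q\nmid i$ and $e_{ih}>0$. The $i$-th gap occurs only once in $\tau_h$. So $\tau_h$ is not a long power, and it is not of the form $\sigma[\varrho]$ with $\deg\sigma\ge2$ and $q\mid\deg\varrho$. Thus every split sample $\{t_0,\dots,t_N\}$, $N\ge1$, has $j$ sporadic candidates, while $\log|t_0|=O(j\log j)$.

To prove Theorem 3, we group the candidates by the way they begin. We bound the number of groups in Subsection 3.3 and their sizes in Subsection 3.4.

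### 3.1. *End Points*

Let $\varrho$ be a prefix of a candidate $\tau$ of degree $k$. Its *end point* is the vector $(|\varrho[\alpha_s]|)_{s\in S}$, and its *level* is $\theta=\deg\varrho/k$. The suffix of $s$ after $\varrho[\alpha_s]$ is the *remainder* of $s$. Comparing lengths gives

$$|\alpha_t|-|\alpha_s|=\frac{|t|-|s|}{k},\qquad|\varrho[\alpha_t]|-|\varrho[\alpha_s]|=\theta\,(|t|-|s|).\tag{1}$$

Let $s$ and $t$ begin with different letters. Then so do their values. Hence *the gap after an occurrence of $x$ is the longest common prefix of the remainders of $s$ and $t$*. We call this the *gap rule*. It underlies Lemma 4 of [4], which the next lemma sharpens for frames.

**Lemma 2.** *If $s,t\in S$ begin with different letters, then there is at most one candidate of each degree.*

*Proof.* Let $\tau,\tau'$ have degree $k$, and let $|\alpha_s|\le|\alpha_s'|$ for their values. Let $b_i$ and $b_i'$ be the offsets in $s$ of their $i$-th occurrences of $x$. By the gap rule, $b_{i+1}$ is the first offset from $b_i+|\alpha_s|$ on at which $s$ differs from $t$, when $t$ is shifted by $(i/k)(|t|-|s|)$. The same holds for $\tau'$, with the same shift. Since $b_1=b'_1=0$, induction gives $b_i\le b_i'$. But $b_k+|\alpha_s|=|s|=b'_k+|\alpha'_s|$. So the values have equal length, all offsets agree, and $\tau=\tau'$. ∎

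For the rest of Section 3, $S$ is split.

**Lemma 3.** *If $S$ contains two strings of equal length, then it has at most one sporadic candidate.*

*Proof.* Write one string above the other. Factor the sequence of columns as $y_0z_1y_1\cdots z_Ny_N$, where the $z_i$ are the columns with different letters. In a candidate $\tau$ of degree $k$, each occurrence of $x$ covers $h=N/k$ of the $z_i$. Therefore $y_i=y_{i'}$ whenever $i\equiv i'\not\equiv0\pmod h$. Also $y_{ih}=y_Nc_iy_0$, where $c_i$ is the $i$-th gap.

Suppose that $\tau\ne\tau'$ are sporadic, with parameters $h\ne h'$, and put $\Lambda=\operatorname{lcm}(h,h')$. If $\Lambda\nmid ih$, then $h'\nmid ih$, so $c_i$ depends only on $i$ modulo $\Lambda/h$. Hence $\tau=\sigma[\varrho]$ with $\deg\varrho=\Lambda/h$ and $\deg\sigma=N/\Lambda$, and similarly for $\tau'$. If $\Lambda<N$, irreducibility gives $h=\Lambda=h'$. So $\Lambda=N$.

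Put $g=\gcd(h,h')$. Then $h/g=\deg\tau'\ge2$. For $0<i<k$ choose $0<i'<N$ with $i'\equiv ih\pmod{h'}$ and $i'\equiv g\pmod h$. We get $y_{ih}=y_{i'}=y_g$. So $\tau$ is a power, and by symmetry so is $\tau'$. Being sporadic, both have degree 2. This contradicts Lemma 2. ∎

From now on in this section, the strings of $S$ have pairwise different lengths. By (1), *any two coordinates of an end point determine its level and all other coordinates*. This allows the following thinning step.

**(T)** *Given $4N^2$ distinct end points and at most four coordinates, there are $N$ of the points on which all but at most one of these coordinates are injective.*

Indeed, if $N$ points agree in one of the coordinates, take them. Otherwise choose points greedily. Each choice excludes fewer than $4N$ points.

### 3.2. *Roots and Links*

The *root* of $\alpha\in\mathcal A^+$ is the shortest string $B$ such that $\alpha$ is a prefix of $B^\infty$. It is primitive. Let $\tilde B$ be the suffix of $\alpha$ of length $|B|$, so that $\alpha\tilde B^\infty=B^\infty$. The pair $(B,\tilde B)$ is the *shape* of $\alpha$.

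A *link* of $\alpha$ is a string $c$ with $\alpha c\in B^+$, or equivalently $c\alpha\in\tilde B^+$. By (W2), $c$ is a link if and only if $cB$ is a prefix of $\tilde B^\infty$. So the links depend only on the shape, and they form a set $wB^*$ with $|w|<|B|$. Every link $c$ satisfies $\tilde B^\infty=cB^\infty$.

**(L)** *If different shapes $(A,\tilde A)$ and $(B,\tilde B)$ have a common link, then $A\ne B$, $\tilde A\ne\tilde B$, and the common link is unique.*

To see this, note that the last identity gives $A=B\iff\tilde A=\tilde B$. Two common links would differ by a string in $A^+\cap B^+$.

For values on a fixed string $s$, the root determines the shape, since values are suffixes of $s$. We also need the following familiar fact.

**(R)** *Two values on $s$ whose lengths are within a factor $3/2$ have the same root.*

The shorter value $\alpha$ is a prefix and a suffix of the longer one. So the longer one has a period of at most $|\alpha|/2$, and (W1) applies.

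Let $\alpha_s$ have shape $(A,\tilde A)$. Let $\varrho$ be a frame that is a prefix of the candidate and whose gaps are links of $\alpha_s$. The *slack* $r_s$ of $\varrho$ is the lcp of $\tilde A^\infty$ and the remainder of $s$. Then $|\varrho[\alpha_s]|+r_s=\operatorname{lcp}(s,A^\infty)$. For a fixed shape, all slacks are congruent modulo $|A|$.

**Lemma 4.** *Let $F$ be a set of candidates on which $\alpha_s$ and $\alpha_t$ have fixed, different shapes $(A,\tilde A)$ and $(B,\tilde B)$.*

(a) *Let $\tilde A\ne\tilde B$. For each $\tau\in F$ choose a prefix $\varrho_\tau$ that is a frame whose gaps are common links. Suppose that both coordinates $s$ and $t$ of the end point are injective on $F$. Then, with at most six exceptions, $\varrho_\tau$ is followed by a gap that is a common link.*

(b) *If $|\alpha_s|$ and $|\alpha_t|$ are both injective on $F$, then, with at most six exceptions, the first gap is a common link.*

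*Proof.* (a) By symmetry let $|A|\le|B|$. Then $U=\operatorname{lcp}(\tilde A^\infty,\tilde B^\infty)<2|B|$. Both slacks are injective on $F$. Discard the at most three candidates with $r_t<3|B|$, and the at most one with $r_s=U$.

For each of the others, $\varrho_\tau$ is followed by a gap $c$. The remainders of $s$ and $t$ agree with $\tilde A^\infty$ in exactly $r_s$ and $U$ letters, respectively. Since $r_s\neq U$, we get $|c|\le\min\{r_s,U\}$. The remainder of $t$ begins with $cB$, and $|cB|<r_t$. So $c$ is a link of $\alpha_t$.

There are at most two such links shorter than $2|B|$. For each of them, at most one candidate has $|c|\le r_s<|c|+|A|$. Discard these as well. For the rest, $cA$ is a prefix of $\tilde A^\infty$, so $c$ is also a link of $\alpha_s$.

(b) If $\tilde A\ne\tilde B$, apply (a) with $\varrho_\tau=x$. Otherwise $A\ne B$. If $|F|>6$, then (a) applied to the mirror images of all strings and patterns yields a common link. This contradicts (L). ∎

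A candidate is *twinned at* $s\ne t$ if $\alpha_s$ and $\alpha_t$ have the same shape.

**Lemma 5.** *For all candidates twinned at a fixed pair $s,t$, this shape $(B,\tilde B)$ is the same. For such a candidate, let $\varrho$ be its longest prefix that is a frame whose gaps are links of this shape. Then $\varrho$ has one of at most two end points.*

*Proof.* Let $|s|<|t|$, and consider one twinned candidate, with shape $(B,\tilde B)$. If $\varrho$ is the whole candidate, then $r_s=r_t=0$. Otherwise both remainders begin with $cB$, where the gap $c$ is not a link. Then $r_s=r_t<|c|+|B|$.

Put $R_s=\operatorname{lcp}(s,B^\infty)$ and $R_t=\operatorname{lcp}(t,B^\infty)$. In both cases,

$$R_t-R_s=\deg\varrho\cdot(|\alpha_t|-|\alpha_s|)=\theta(|t|-|s|),$$

and this is a positive multiple of $|B|$. So $\operatorname{lcp}(s,t)=R_s\ge|B|$, and $R_t\ge\operatorname{lcp}(s,t)+|B|$. The same holds for the root $B'$ of any other candidate twinned at $s,t$. Hence $B^\infty$ and $B'^\infty$ share a prefix of length $|B|+|B'|$, and $B=B'$. It follows that the level $\theta$ is the same for all these candidates.

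The end point is thus determined by the slack, and at most one slack is below $|B|$. Suppose that $\varrho$ and $\varrho'$ have slacks $r>r'\ge|B|$. By (1), the end point of $\varrho'$ exceeds that of $\varrho$ by $r-r'$ in every coordinate. The gap after $\varrho$ is longer than $r-|B|\ge r-r'$. So all strings of $S$ have the same letter just before the end point of $\varrho'$. But these letters are the last letters of the values, and hence of the strings themselves. This is impossible, as $S$ is split. ∎

### 3.3. *The Number of Heads*

Let $u$ be the first gap of a candidate. Deleting all gaps different from $u$ cuts the candidate into $u$-powers, which we call its *blocks*. The *head* of the candidate is the pair consisting of $u$ and the end point of the first block.

**Lemma 6.** *There is an absolute constant $C$ such that a set $F$ of candidates has at most $C$ different heads in each of the following cases.*

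(i) *No member is twinned, and the root of $\alpha_s$ is fixed on $F$ for four strings $s$.*

(ii) *All members are twinned at $s,t$, and the root of $\alpha_z$ is fixed on $F$ for some $z\in S$ whose first letter differs from that of $s$.*

*Proof.* Keep one candidate per head, and suppose that $F$ is larger than a suitable constant. We shrink $F$ a bounded number of times and reach a contradiction. By Lemma 2 and (1), the points $(|\alpha_s|)_{s\in S}$ are distinct.

(i) By (T), we may assume that $|\alpha_s|$ is injective for three of the four strings. Their shapes are pairwise different. Apply Lemma 4(b) to the three pairs and discard the exceptions. By (L), all remaining candidates have the same first gap $u$, and $u$ is the only common link of each pair.

Their first blocks therefore have distinct end points. By (T), two of the three coordinates are injective on some seven of these points. By Lemma 4(a), one of the first blocks is followed by the gap $u$. This contradicts the definition of a block.

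(ii) Let $B$ and $\varrho$ be as in Lemma 5. We may assume that $\varrho$ has the same end point, of level $\theta$, for all members. Then $\varrho[\alpha_z]$ is a fixed string.

Let $wB^*$ be the set of links of $\alpha_t$, and write $k$ for the degree of a member. The fixed string $\varrho[\alpha_z]w$ is a product of $\theta k$ factors $\alpha_zw$ and some factors $B$. These two factors begin with different letters, so $\alpha_z$ determines $k$. By Lemma 2, $|\alpha_z|$ is injective. By (T) we may assume that one of $|\alpha_s|$ and $|\alpha_t|$, say the latter, is injective too. By Lemma 4(b) we may assume that every first gap is the common link $u$ of $\alpha_z$ and $\alpha_t$.

Let $A$ be the root of $\alpha_z$. In the free group, every gap of $\varrho$ equals $uB^f$ for some integer $f$. So $\varrho[\alpha_z]u$ is a product of $\theta k$ factors $\alpha_zu\in A^+$ and powers of $B$. By (W3), the exponent sum of $A$ in this product does not depend on the member. Hence $k|\alpha_zu|$ is constant on $F$. By (1), so is $k|\alpha_tu|$.

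For $y\in\{z,t\}$, a first block of level $\eta$ has coordinate $\eta k|\alpha_yu|-|u|$. So distinct heads differ in both coordinates $z$ and $t$. Lemma 4(a) gives the same contradiction as in (i). ∎

### 3.4. *Candidates with a Common Head*

**Lemma 7.** *Let $G$ be a set of at least three sporadic candidates with the same head. Let $\tau_G$ be the member of third largest degree, and let $e_G$ be the degree of its first block. Then $|G|\le2+2\log_2e_G$. Moreover, the first gap $u$ is a link of every value of $\tau_G$.*

*Proof.* Let $\eta$ be the level of the head. A member of degree $k$ has a first block of degree $\eta k$. For each $s\in S$, the string $(\alpha_su)^{\eta k}$ is the same for all members. So all the strings $\alpha_su$ are powers of one primitive string $B_s$, and $|\alpha_s|$ strictly decreases with $k$ in multiples of $|B_s|$.

Remove the two members of largest degree. The others have $|\alpha_s|>2|B_s|$. So $B_s$ is the root of $\alpha_s$ by (W1), and $u$ is a link. We show that at most $2\log_2e_G$ members remain.

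Let $K$ be a common multiple of their degrees, and put $h(\tau)=K/\deg\tau$. The least of these numbers is $h_0=h(\tau_G)$. The ratio $\lambda_s=|\alpha_su|/h(\tau)$ does not depend on $\tau$. Define the *size* of a block of $\tau$ as $h(\tau)$ times its degree. A block of size $E$ covers $E\lambda_s-|u|$ letters of $s$. The sizes of the blocks of each member add up to $K$.

Different members have different sequences of sizes. Suppose that $\tau$ and $\tau'$ have the same sequence and $h(\tau)<h(\tau')$. Then every block of $\tau$ has degree divisible by $g=\operatorname{lcm}(h(\tau),h(\tau'))/h(\tau)\ge2$. So $\tau=\sigma[(xu)^{g-1}x]$ for some frame $\sigma$. By irreducibility, $\tau$ is a power. Its degree exceeds $\deg\tau'\ge2$, so it is not sporadic.

Arrange the sequences in a trie. Its leaves correspond to the members. By the gap rule and induction, all members below a node start their next block at the same point. The children of the node correspond to the possible sizes $E$ of that block.

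Fix a node and two strings $s,t$ with different first letters. Let their values have shapes $(A,\tilde A)$ and $(B,\tilde B)$, with $|A|\le|B|$. Since $\tilde A^\infty=uA^\infty$ and $\tilde B^\infty=uB^\infty$, (W1) gives $|u|<|A|+|B|$.

After a block of size $E$, let $a(E)$ be the lcp of the remainder of $s$ with $\tilde A^\infty$. Let $b(E)$ be the lcp of the remainder of $t$ with $\tilde B^\infty$. For two possible sizes $E<E'$,

$$a(E)-a(E')=(E'-E)\lambda_s,\qquad b(E)-b(E')=(E'-E)\lambda_t.$$

These are positive multiples of $|A|$ and $|B|$, respectively. Furthermore,

$$\min\{a(E),b(E)\}\le|u|,\tag{2}$$

since otherwise the gap rule would make the next gap equal to $u$.

**Claim 1.** *Two sizes at a node differ by less than $h_0$.*

Both $h_0\lambda_s$ and $h_0\lambda_t$ exceed $|u|$. So $E'-E\ge h_0$ would contradict (2).

**Claim 2.** *A node has at most two children.*

Suppose there are sizes $E_1<E_2<E_3$, and write $a_i=a(E_i)$ and $b_i=b(E_i)$. Then $b_1\ge2|B|>|u|$, so $a_1\le|u|$ by (2). Hence

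$$|A|\le a_2\le|u|-|A|<|B|\le b_2.$$

By the gap rule, the gap after the block of size $E_2$ has length $a_2$. So the letter at which $s$ leaves the period $A$ is the first letter of $A$. This excludes $a_1=|u|$, because $\tilde A^\infty$ continues after $u$ with exactly that letter. Thus $a_1<|u|<b_1$, and the gap after the block of size $E_1$ has length $a_1$. In both cases, the next occurrence of $x$ starts at the same position of $s$.

Both gap lengths lie strictly between $|u|-|B|$ and $|u|$, so neither gap is a link of $\alpha_t$. Hence $0<b_i-a_i<|B|$ for $i=1,2$. So the two next occurrences of $x$ start in $t$ at a distance less than $|B|$. Both begin with $BB$, and by (W2) the distance is zero.

The two starting points agree in two coordinates, so they have the same level. But their levels differ by $(E_2-E_1)/K$. This proves Claim 2.

For a node $v$, let $n_v$ be the number of members below it. Let $\Lambda_v$ be the least common multiple of their numbers $h(\tau)$, and put $f_v=\log_2(\Lambda_v/h_0)\ge0$.

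Suppose that $v$ has two children $1$ and $2$. Each $\Lambda_i$ divides the corresponding size. By Claim 1, $\gcd(\Lambda_1,\Lambda_2)<h_0\le\min\{\Lambda_1,\Lambda_2\}$. Therefore

$$f_v\ge f_1+f_2\qquad\text{and}\qquad f_v\ge1+\max\{f_1,f_2\}.$$

Induction now gives $n_v\le\max\{1,2f_v\}$. Use the first inequality if $n_1,n_2\ge2$, and the second one otherwise.

All first blocks have size $e_Gh_0$. So $f_v\le\log_2e_G$ at the root of the trie. Since $e_G\ge2$, the lemma follows. ∎

### 3.5. *Proof of Theorem 3*

We pass to a split subsample of exactly seven or four strings that contains $s_1$. By Lemma 3 we may assume $|s_1|<|s_2|<\cdots$. Write $\alpha_i$ for $\alpha_{s_i}$, and put $D_i=|s_i|-|s_1|$. A candidate to be counted has degree $k\le2^d$. Therefore

$$|\alpha_i|=|\alpha_1|+D_i/k\ \ge\ 2^{-d}|s_i|\qquad\text{for all }i.$$

We divide these candidates into parts. Each part comes with a set $I\subseteq S$, a string $y\in I$ and numbers $\mu_s$, such that all its members satisfy

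$$\tfrac12\mu_s|\alpha_y|\le|\alpha_s|\le\mu_s|\alpha_y|\qquad(s\in I).\tag{3}$$

- Each twinned candidate is assigned to one pair $s,t$ at which it is twinned. For this part take $I=\{z\}$, where $z$ begins with a different letter than $s$.
- If $|S|=7$, the untwinned candidates form two parts, both with $y=s_4$. If $|\alpha_1|\ge D_4/k$, take $I=\{s_1,\dots,s_4\}$ and $\mu_s=1$. Otherwise take $I=\{s_4,\dots,s_7\}$ and $\mu_{s_i}=D_i/D_4$.
- If $|S|=4$, divide the untwinned candidates by $\lfloor\log_2(k|\alpha_1|)\rfloor$. This gives $O(d)$ parts. Within each, the ratio $|\alpha_i|/|\alpha_1|=1+D_i/(k|\alpha_1|)$ varies by a factor of at most 2. Take $I=S$ and $y=s_1$.

It suffices to show that each part has $O(d)$ members. The *type* of a member is the tuple of the roots of its values on $I$. The number $\log_2|\alpha_y|$ lies in the interval $J=[\log_2|y|-d,\ \log_2|y|]$. By (3) and (R), each unit subinterval of $J$ accounts for at most $4^4$ types. So there are $O(d)$ types. By Lemma 6, grouping the members by head yields $O(d)$ groups.

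For each group $G$ with at least three members, let

$$J_G=\bigl[\log_2|\alpha_y(\tau_G)|,\ \log_2\bigl(e_G|\alpha_y(\tau_G)|/2\bigr)\bigr]\subseteq J.$$

Lemma 7 says that $|G|\le4+2|J_G|$, where $|J_G|$ is the length of the interval.

Suppose that $J_G$ and $J_{G'}$ meet. Then (3) gives $|\alpha_s(\tau_{G'})|\le e_G|\alpha_s(\tau_G)|$ for all $s\in I$. By Lemma 7, the prefix of $s$ of length $e_G|\alpha_s(\tau_G)|$ is a prefix of $B^\infty$, where $B$ is the root of $\alpha_s(\tau_G)$. So the root of $\alpha_s(\tau_{G'})$ is not longer than $B$. By symmetry the two roots are equal, and $\tau_G$ and $\tau_{G'}$ have the same type.

By Lemma 6, every point of $J$ therefore lies in at most $C$ intervals $J_G$. Their total length is at most $Cd$, and the part has $O(d)$ members. ∎

## 4. An Optimal Query Learner

It remains to deal with long powers. Suppose that a long $u$-power is a candidate for a split sample $S$ with shortest string $s_1$. Let $P$ be the largest integer such that $su$ is a $P$-th power for every $s\in S$. Write $su=Z_s^P$, and put $\zeta=|Z_{s_1}|$.

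**Lemma 8.** *The sample determines $u$, and $P\zeta\le2|s_1|$. Every candidate with $|\alpha_{s_1}|\ge\zeta$ is a $u$-power.*

*Proof.* We have $s=(\beta u)^{k-1}\beta$ for some $\beta$ and some $k\ge3$. By (W1), $\beta u$ is a power of the root $B_s$ of $s$. So $u$ is a link of every $s\in S$, and it is unique by (L). Also $P\zeta=|s_1u|\le2|s_1|$.

A candidate with $|\alpha_{s_1}|\ge\zeta$ has degree at most $P$. By (1),

$$|\alpha_s|\ge\zeta+(|s|-|s_1|)/P=|Z_s|\ge|B_s|.$$

By (W2), all occurrences of $\alpha_s$ in $s$ start at multiples of $|B_s|$. So $\alpha_su\in B_s^+$, and $\alpha_sc\in B_s^+$ for every gap $c$. If $c\ne u$, then these two strings differ by a string that lies in $B_s^+$ for all $s$. This is impossible, as $S$ is split. ∎

The learner maintains a pattern $\sigma$ and a sample $S$ such that the target is $\pi=\sigma[\varphi]$, for an unknown frame $\varphi$ with $S\subseteq L(\varphi)$. The counterexamples received so far are the strings $\sigma[s]$, $s\in S$.

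To *test* a frame $\tau$ means to ask $\sigma[\tau]$. By Lemma 1, the answer is *yes* if and only if $\tau$ is a left factor of $\varphi$. In that case the learner may *descend by* $\tau$. It then replaces $\sigma$ by $\sigma[\tau]$ and each $s\in S$ by $\alpha_s(\tau)$. This preserves the invariant, the size of $S$, and the property of being split.

***Algorithm* 1** (with an optional bound $n\ge|\pi|$)

*Phase 1.* Ask the constant pattern $0$. If the answer is *no*, take a counterexample $w$ and ask $w$. If either answer is *yes*, output that pattern.

Otherwise $\pi=v\varphi v'$ for a frame $\varphi$ and strings $v,v'\in\mathcal A^*$. For a prefix $w'$ of $w$, the query $w'x$ is answered *yes* if and only if $|w'|\le|v|$. Find $v$ by doubling and bisection, find $v'$ symmetrically, and set $\sigma=vxv'$. Let $S=\{s\}$, where $w=\sigma[s]$.

Take a counterexample to $vcx$, where $c$ is the first letter of $s$, and update $S$. If all strings of $S$ now end with the same letter $c'$, also take a counterexample to $xc'v'$ and update $S$. As soon as $S$ contains a string of length 1, output $\sigma$. If this does not happen, then $S$ is split.

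*Phase 2.* While $|S|<7$, do the following. If there is no candidate, output $\sigma$. Otherwise test any candidate. On *yes*, descend by it. On *no*, take a counterexample and update $S$.

*Phase 3.* Let $m$ be the length of the shortest counterexample. Replace $n$ by $\min\{n,m\}$, or set $n=m$ if no bound was given. Put $\ell_*=m/n$. Repeat the following round.

(a) If some candidate is a long power, compute $u$, $P$ and $\zeta$. For each prime $p\le n$ dividing $P$, test the $u$-powers of degrees $p,p^2,\dots$ dividing $P$, until the first *no*. Let $g$ be the product, over these $p$, of the largest degree answered *yes*. If $g>1$, descend by the $u$-power of degree $g$. If $\zeta\le\ell_*$, output $\sigma$.

(b) If (a) did not descend, test the sporadic candidates with $|\alpha_{s_1}|\ge\ell_*$, in order of non-increasing $|\alpha_{s_1}|$. Descend at the first *yes*. If there is none, output $\sigma$.

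**Theorem 4.** *Algorithm 1 identifies every $\pi\in Pat_1$ with at most seven counterexamples, in time polynomial in their total length. It asks $O(\log m)$ queries, where $m$ is the length of the shortest counterexample. Given a bound $n\ge|\pi|$, it asks at most $\nu(n,m)+O(\log n)$ queries. If Phase 2 stops at $|S|=4$, then four counterexamples and $O(\log^2m)$ queries suffice.*

*Proof.* Every counterexample adds a new string to $S$, so at most seven are taken. If $\varphi\ne x$, then $\varphi$ is a candidate. So the outputs in Phases 1 and 2 are correct. Each descent at least doubles $\deg\sigma$, so these two phases ask $O(\log|\pi|)$ queries.

Consider Phase 3. Since $|\pi|\le n$, the value of $\varphi$ on $s_1$ has length at least $\ell_*$. The same holds for all left factors of $\varphi$.

The $u$-power of degree $g'$ is a left factor of $\varphi$ if and only if the string $\varphi u$ is a $g'$-th power. In that case $g'\mid P$ and $g'\le n$. So (a) finds the largest such degree $g$. If $\zeta\le\ell_*$, then $\varphi$ is a $u$-power by Lemma 8. Its degree is $g$, and the output is correct.

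If (a) does not descend, then no long power is a left factor of $\varphi$. So either $\varphi=x$, or $\varphi$ has a sporadic left factor and (b) descends. This proves correctness.

Let $\ell_i=|s_1|$ at the start of round $i$, for $i=1,\dots,T$. Put $\ell_{T+1}=\ell_{T+2}=\ell_*$. Each descent at least halves $|s_1|$, and $\ell_1/\ell_*\le n$. Hence $T\le1+\log_2n$.

By Theorem 3, step (b) of round $i$ asks $O(1+\log(\ell_i/\ell_{i+1}))$ queries. These numbers add up to $O(\log n)$.

Step (a) receives at most $\log_2g$ answers *yes*, which makes at most $\log_2n$ over all rounds. It receives at most one *no* for each prime tried. We count these in two cases.

*Case 1:* $\zeta>\ell_*$ in round $i$. We claim that $\ell_{i+2}\le\zeta$. This is clear if $i+2>T$. Otherwise, the descents of rounds $i$ and $i+1$ compose to a left factor of $\varphi$ of degree greater than $g$. This factor is not a $u$-power, so the claim follows from Lemma 8. The number of primes tried is thus at most

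$$\log_2P\le1+\log_2(\ell_i/\ell_{i+2}).$$

These numbers add up to $O(\log n)$.

*Case 2:* $\zeta\le\ell_*$. This happens only in the last round. The primes tried are at most $n$, and their product is at most $P\le2m$. So there are at most $\nu(n,m)+1$ of them.

The total is $\nu(n,m)+O(\log n)$. For $n=m$ this is $O(\log m)$. With four strings, Theorem 3 bounds the total cost of (b) by $O(\log^2 n)$ instead.

Finally, by the gap rule a candidate is determined by its degree and by $|\alpha_{s_1}|$. So all candidates can be listed in polynomial time. Every left factor of a candidate, other than $x$, is on the list. Hence irreducibility can be decided in polynomial time too. ∎

Theorems 1, 2 and 4 give the main result.

**Corollary 1.** *For $2\le n\le m\le\infty$ we have $\max\{\nu(n,m),\log_2n\}\le Q(n,m)\le\nu(n,m)+O(\log n)$. In particular, $Q(m,m)=\Theta(\log m)$, and $Q(n,\infty)$ is the number of primes up to $n$, plus $O(\log n)$.*

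The prime-counting term is exactly the price of using only one variable in the queries.

**Corollary 2.** *If patterns with arbitrarily many variables are allowed as queries, then one-variable patterns of length at most $n$ have query complexity $\Theta(\log n)$, with counterexamples of unrestricted length.*

*Proof.* The lower bound is Theorem 2. As in [2], the query $x_1\cdots x_i$ is answered *yes* if and only if $i\le|\pi|$. So $|\pi|$ can be found with $O(\log n)$ queries. Run Algorithm 1 with the bound $|\pi|$. In Case 2, $\varphi$ is known to be a $u$-power, and $|\pi|$ determines its degree. So that round needs no queries. ∎

We finish with the original budget of two counterexamples.

**Theorem 5.** *Every $\pi\in Pat_1$ can be identified with two counterexamples and $O(\log|\pi|)+\min\{m,\,M^{O(1/\log\log M)}\}$ queries, where $m\le M$ are the lengths of the counterexamples.*

*Proof.* Run Phase 1 without its third counterexample. Unless it halts, we get $S=\{s,t\}$ with different first letters. By Lemma 2, the candidates have distinct degrees, all at most $m$. By (1), each degree divides $|t|-|s|$. If $|s|=|t|$, each degree divides the number of positions at which $s$ and $t$ differ. In both cases the degrees divide a positive integer that is at most $M$. Such an integer has at most $M^{O(1/\log\log M)}$ divisors [7].

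Test the candidates in order of decreasing degree. The first one answered *yes* is $\varphi$. If there is none, then $\varphi=x$. ∎

## 5. Conclusions and Open Problems

The $O(|\pi|+m\log m)$ query bound of [4] can be lowered to $O(\log m)$, at the cost of five more counterexamples. No number of counterexamples gives a better worst-case order. Under a length bound $n$, the only cost beyond $O(\log n)$ is one query for each prime that the oracle can hide in its counterexamples. The constant in Theorem 3 is large, and we made no attempt to reduce it.

We do not know whether two counterexamples suffice for $O(\log m)$ queries. This would follow from an analogue of Theorem 3 for two strings with different first letters.

A second question concerns a fixed non-constant target and a learner without a length bound. Here our bounds are $\Omega(\log m/\log\log m)$ and $O(\log m)$. The same gap separates Example 2 from Theorem 3.

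Finally, our proofs use that values are non-empty. It would be interesting to determine the query complexity of erasing one-variable patterns as well.

## References

[1] D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21(1):46–62, 1980.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] G. Castiglione, G. Fici, and A. Restivo. Primitive sets of words. arXiv:2005.10668, 2020.

[4] T. Erlebach, P. Rossmanith, H. Stadtherr, A. Steger, and T. Zeugmann. Efficient learning of one-variable pattern languages from positive data. Technical Report DOI-TR-128, Kyushu University, 1996.

[5] T. Erlebach, P. Rossmanith, H. Stadtherr, A. Steger, and T. Zeugmann. Learning one-variable pattern languages very efficiently on average, in parallel, and by asking queries. *Theoret. Comput. Sci.*, 261(1):119–156, 2001.

[6] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16:109–114, 1965.

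[7] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*, 5th edition, Chapters XVIII and XXII. Oxford University Press, 1979.

[8] S. Lange and S. Zilles. On the learnability of erasing pattern languages in the query model. In *Proceedings of ALT 2003*. Springer-Verlag, 2003.

[9] M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.

[10] R. C. Lyndon and P. E. Schupp. *Combinatorial Group Theory*. Springer-Verlag, 1977.

[11] S. Matsumoto and A. Shinohara. Learning pattern languages using queries. In *Proceedings of EuroCOLT 1997*, LNAI 1208. Springer-Verlag, 1997.

[12] J. Nessel and S. Lange. Learning erasing pattern languages with queries. *Theoret. Comput. Sci.*, 348(1):41–57, 2005.

[13] D. Nowotka and A. Saarela. An optimal bound on the solution sets of one-variable word equations and its consequences. arXiv:1805.09535, 2018.

[14] R. Reischuk and T. Zeugmann. Learning one-variable pattern languages in linear average time. In *Proceedings of COLT 1998*. ACM Press, 1998.

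[15] J. F. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.*, 23:51–66, 1922.
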